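\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W_1}
\newcommand{\co}{\operatorname{co}(\Delta\theta)}
\DeclareMathOperator{\al}{align}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\softmin}{softmin}

\title{LoRA Meta-Generation Without Injectivity:\\ Sharp Bounds on the Size of the Adapter Bank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank adapter (LoRA) for a new dataset can be generated without gradient steps: one measures the distances to the $K$ datasets of an adapter bank, and a multi-layer perceptron (MLP) turns them into mixture weights. Arabpour, S\'aez de Oc\'ariz Borde and Kratsios showed that some MLP makes this procedure nearly optimal, provided that the $K$ distances determine the dataset. We remove that hypothesis and make the guarantee quantitative. For data in $[0,1]^n$, the Gaussian maximum mean discrepancy, and an arbitrary task distribution, a random bank of $O(\eps^{-n}/\delta)$ tasks yields $\eps$-optimal mixtures on all but a $\delta$-fraction of new tasks. This order cannot be improved. The MLP is explicit and has $K^{O(\eps^{-2})}$ neurons, and the order of this exponent is also optimal for inputs of dimension at least three. The choice of distance matters: with the $1$-Wasserstein distance, every method can require $\exp(\Omega(\eps^{-1+1/n}))$ tasks, even for a linear model with one parameter.
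\end{abstract}

\section{Introduction}

Low-rank adaptation \cite{hu} has produced large public collections of adapters, each trained on its own dataset. A user who cannot afford training may hope to combine these instead. Arabpour, S\'aez de Oc\'ariz Borde and Kratsios \cite{ask} do so on a CPU. They regard datasets as probability measures, compute the distances from a new dataset to those in the bank, and map this vector to a convex combination of the stored adapters. Their main theorem says that, for a suitable MLP, the result is within $\eps$ of the best combination with probability $1-\eps$.

That theorem assumes that a dataset can be recovered exactly from its $K$ distances. As we note in Section~\ref{s:prelim}, this fails for every bank once arbitrary datasets with more than $K$ instances are allowed. The theorem also gives no bound on the bank or on the MLP. This leaves the following question open:

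\begin{center}
\textit{How many stored tasks, and how large a network, does near-optimal LoRA generation need\\ when nothing is assumed about the tasks?}
\end{center}

\paragraph{Main Contribution}
Theorem~\ref{t:main} proves the guarantee of \cite{ask} without injectivity, for every task distribution on the space of all datasets. It bounds both the bank and the MLP. For the Gaussian maximum mean discrepancy (MMD), a random bank of
\[
K=O\Big(\frac{\eps^{-n}+\log(1/\beta)}{\delta}\Big)
\]
tasks suffices with confidence $1-\beta$. Such a bank is far too small to contain a near neighbour of each new task. Our network uses instead the fact that the risk is linear in the dataset, and predicts it from squared distances. Theorem~\ref{t:bank} shows that the bound is optimal in $\eps$, $\delta$ and $\beta$ simultaneously. It also shows that no polynomial bound holds for the Wasserstein distance. Theorem~\ref{t:size} gives the corresponding lower bound on the network. Proposition~\ref{p:any} treats a prescribed bank and contains the theorem of \cite{ask} as a special case.

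We review earlier work in Section~\ref{s:related} and fix notation in Section~\ref{s:prelim}. Section~\ref{s:pipe} describes two constructions, and Section~\ref{s:theory} states our guarantees. The results that we quote are listed in Appendix~\ref{a:back}, and all proofs are in Appendix~\ref{a:proofs}.

\section{Related Work}\label{s:related}

Adapter banks have been used for few-shot composition \cite{huang} and for routing by task representations \cite{dhasade}. The closest theoretical result is \cite[Theorem~1]{ask}, which combines measurable selection, Lusin's theorem and universal approximation. We know of no quantitative version of it. In amortized optimization, Pan et al.\ \cite{pan} bound the number of stored solutions needed by a nearest-neighbour warm start. Their problems are convex, and their finite-dimensional task parameter is observed. Here the problems may be non-convex, and the task is infinite-dimensional and seen only through distances.

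Learning from similarities to random landmarks was analysed by Balcan, Blum and Srebro \cite{bbs}. Rakotomamonjy et al.\ \cite{rak} extended their theory to Wasserstein and MMD distances between distributions. Those classification guarantees assume a margin condition linking the distance to the labels, and we need no such condition. The experiments of \cite{rak} favour the Wasserstein distance, whereas our worst-case bounds favour the MMD.

Several of our tools are borrowed. Comparing selected snapshots with the best approximating subspace is the idea behind greedy reduced bases \cite{dpw}, and our determinant estimate is a variant of the elliptical potential argument \cite{aps}. We use Maurey's sparsification \cite{pisier}, the explicit Gaussian features of \cite{shs}, and both the squaring network and the VC-dimension method of Yarotsky \cite{yar}. The use of chains of atoms as wires in a transport problem is inspired by Andoni, Naor and Neiman \cite{ann}, who treat exponents larger than one. For exponent one, see \cite{kmo} on isometric copies of $\ell_1^k$ and $\ell_\infty^k$ in transportation cost spaces.

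\section{Preliminaries}\label{s:prelim}

\paragraph{Datasets and Scores}
Inputs lie in $[0,1]^d$ and outputs in $[0,1]^D$. Put $n=d+D\ge2$ and $\X=[0,1]^n$. As in \cite{ask}, a \emph{dataset} is a Borel probability measure $\mu\in\mathcal P(\X)$. We fix a non-empty weakly compact set $\D\subseteq\mathcal P(\X)$, which may be all of $\mathcal P(\X)$. A \emph{task distribution} is a Borel probability measure $\PP$ on $\D$. A \emph{score} is a metric $\rho$ that metrizes weak convergence on $\D$. The two such scores used in \cite{ask} are
\[
\W(\mu,\nu)=\sup_{\operatorname{Lip}(g)\le1}\int g\,d(\mu-\nu),
\qquad
\operatorname{MMD}(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|.
\]
Lipschitz constants refer to the Euclidean norm $|\cdot|$. Here $\Phi(\mu)=\int\varphi\,d\mu$, where $\varphi$ is a continuous map from $\X$ into the unit ball of a Hilbert space. The \emph{Gaussian} MMD has $\langle\varphi(z),\varphi(z')\rangle=e^{-|z-z'|^2/2\sigma^2}$. The letters $c,C$ denote positive constants that depend only on $n$ and the kernel, and may change from line to line.

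\paragraph{Alignment Vectors}
Given bank datasets $\mu_1,\dots,\mu_K\in\D$, let
\[
\al(\mu)=\big(\rho(\mu,\mu_k)\big)_{k=1}^K.
\]
Assumption~1 of \cite{ask} requires this map to be injective on $\D$. Suppose that $\D$ contains all empirical measures of $m$ points, where $mn>K$. Letting these points range over disjoint open cubes, we would obtain a continuous injection of an open subset of $\R^{mn}$ into $\R^K$. Invariance of domain rules this out.

\section{LoRA Generation Pipelines}\label{s:pipe}

\subsection{Setup}

We keep the setting of \cite{ask}: a locally Lipschitz model $f$ with base parameter $\theta_0\in\R^p$, a Lipschitz loss $\ell\ge0$, and adapters $\Delta\theta_1,\dots,\Delta\theta_K$ with convex hull $\co$. Write $h_\vartheta(x,y)=\ell(f_{\theta_0+\vartheta}(x),y)$. We call these data a \emph{normalized problem} if the adapters lie in the unit ball and, on that ball, $h_\vartheta(z)$ is $1$-Lipschitz in each of $\vartheta$ and $z\in\X$. This is only a choice of units. For adapters of norm at most $b$ and Lipschitz constant $\Lambda$, replace $\eps$ below by $\eps/(\Lambda\max\{1,b\})$.

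The risk and the regret are
\[
L(\mu,\vartheta)=\int h_\vartheta\,d\mu,\qquad
\Reg(\mu,\vartheta)=L(\mu,\vartheta)-\min_{\vartheta'\in\co}L(\mu,\vartheta').
\]
Let $\vartheta^\star(\mu)$ be any minimizer. An MLP $\hat f:\R^K\to\R^K$ generates the adapter
\begin{equation}\label{e:pipe}
\mathcal C(\mu)=\sum_{k=1}^K\big[\softmin\circ\hat f\circ\al(\mu)\big]_k\,\Delta\theta_k .
\end{equation}
We call it \emph{$(\eps,\delta)$-optimal} if $\PP\{\mu:\Reg(\mu,\mathcal C(\mu))\le\eps\}\ge1-\delta$. The same term applies to a \emph{decoder}, by which we mean any map from $\R^K$ to $\co$, evaluated at $\al(\mu)$. The \emph{size} of an MLP is its number of hidden neurons. Throughout, $\eps,\delta,\beta\in(0,1/2]$.

Each of our two constructions reads only the distances to a sublist $S=(\nu_1,\nu_2,\dots)$ of the bank. Each comes with a set $G(S)\subseteq\D$ of \emph{covered} datasets, on which it is accurate, with $G(\emptyset)=\emptyset$. To form $S$, scan $\mu_1,\dots,\mu_K$ in order and append each dataset that is not yet covered.

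\subsection{Any Score: Nearest-Neighbour Approach}\label{s:nn}

By compactness there is $t>0$ such that $\rho(\mu,\nu)\le2t$ implies $\W(\mu,\nu)\le\eps/4$ on $\D$. Let
\[
G(S)=\{\mu\in\D:\min_i\rho(\mu,\nu_i)\le t\}.
\]
The network finds an approximately closest $\nu_i$ and outputs an approximation of $\vartheta^\star(\nu_i)$. We write $\operatorname{Pack}(t)$ for the largest number of elements of $\D$ at mutual $\rho$-distance greater than $t$.

\subsection{Kernel Scores: Risk-Regression Approach}\label{s:ridge}

Let $\rho$ be an MMD. Suppose that $R\ge1$, an integer $r\ge1$, and $\tau=(\eps/(32R))^2$ satisfy the following conditions.
\begin{itemize}
\item[(K1)] For each $1$-Lipschitz $g$ on $\X$ there is a vector $u_g$ with $\|u_g\|\le R$ and $|g(z)-g(0)-\langle u_g,\varphi(z)\rangle|\le\eps/32$ for all $z\in\X$.
\item[(K2)] There is an $r$-dimensional subspace $E$ with $\operatorname{dist}(\varphi(z),E)\le\tau/2$ for all $z\in\X$.
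\end{itemize}
These conditions involve only the kernel. For a non-empty list $S$, put $\Psi(\mu)=\Phi(\mu)-\Phi(\nu_1)$, $\psi_i=\Psi(\nu_i)$, and
\[
A_S=\tau^2I+\sum_i\psi_i\otimes\psi_i,\qquad
G(S)=\{\mu\in\D:\langle\Psi(\mu),A_S^{-1}\Psi(\mu)\rangle\le1/\tau\}.
\]
We predict the risk by
\begin{equation}\label{e:Lhat}
\hat L(\mu,\vartheta)=L(\nu_1,\vartheta)+\sum_i\langle A_S^{-1}u_{h_\vartheta},\psi_i\rangle\,
\frac{\rho(\mu,\nu_1)^2+\rho(\nu_i,\nu_1)^2-\rho(\mu,\nu_i)^2}{2}.
\end{equation}
The network approximates \eqref{e:Lhat} on a finite set of sparse mixtures $\vartheta$ and selects one whose predicted risk is nearly minimal.

\section{Theoretical Guarantees}\label{s:theory}

We first show what a prescribed bank can achieve. We then bound the resources that suffice for accuracy $\eps$, and finally those that are necessary.

\subsection{Prescribed Banks}

Let $\omega(\mu)=\max\{\W(\mu,\nu):\nu\in\D,\ \al(\nu)=\al(\mu)\}$ be the ambiguity that the bank leaves at $\mu$.

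\begin{proposition}[Regret Is Controlled by Ambiguity]\label{p:any}
For every bank, normalized problem and task distribution, there is a ReLU MLP such that $\Reg(\mu,\mathcal C(\mu))\le2\omega(\mu)+\eps$ with $\PP$-probability at least $1-\delta$. The same holds for every continuous non-polynomial activation.
\end{proposition}
\begin{proof}See Appendix~\ref{a:any}.\end{proof}

If $\al$ is injective then $\omega=0$, and $\delta=\eps$ gives \cite[Theorem~1]{ask}. Indeed, the Lipschitz activation there must be understood to be non-affine, as universal approximation requires, and it is then non-polynomial.

\subsection{Near-Optimality Without Injectivity}

Our main result places no condition on the ambiguity, on $\PP$, or on the convexity of the risk. Its bounds do not depend on the number $p$ of model parameters.

\begin{theorem}[$\eps$-Optimal Fine-Tuning for Arbitrary Tasks]\label{t:main}
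For every $(\D,\rho)$ and $\eps$ there is an integer $s$ with the following properties.
\begin{itemize}
\item[(a)] \emph{Random banks.} Let $\PP$ be any task distribution, and draw $\mu_1,\dots,\mu_K$ independently from $\PP$, where
\[
K\ge\frac{4\,(s+\log(1/\beta))}{\delta}.
\]
With probability at least $1-\beta$, every normalized problem admits an $(\eps,\delta)$-optimal ReLU MLP.
\item[(b)] \emph{Chosen banks.} There are $K\le s$ datasets in $\D$ for which every normalized problem admits an $(\eps,\delta)$-optimal ReLU MLP, for every $\PP$ and every $\delta$.
\end{itemize}
The integer $s$ and the MLPs can be taken as follows.
\begin{itemize}
\item[(i)] For the Gaussian MMD, $s\le C\eps^{-n}$. The MLP has at most $C\eps^{-1}\log(1/\eps)$ hidden layers and size at most $(2K)^{C/\eps^2}$.
\item[(ii)] For any MMD satisfying (K1) and (K2), $s=3r$. The MLP has at most $C\log(rR/\eps)$ hidden layers and size at most $K^{34/\eps^2}+Cr\log(rR/\eps)$.
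\item[(iii)] For any score, $s=\operatorname{Pack}(t)$. The MLP has two hidden layers and size at most $s^2$. For $\W$, the choice $t=\eps/8$ gives $s\le\exp(C\eps^{-n})$.
\end{itemize}
Parts (a) and (b), without the bounds on the MLP, hold for every continuous non-polynomial activation.
\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

The ReLU networks are built from the bank and the model. The distribution $\PP$ enters only through tie-breaking offsets, and these can be drawn at random (Lemma~\ref{l:select}). Thus one does not need to know $\PP$ to construct them.

\subsection{Lower Bounds}

The next result applies to all decoders, including those that know $\PP$ and have unlimited computing power. The case $K=1$ is excluded because the regret is then identically zero.

\begin{theorem}[Necessary Bank Size]\label{t:bank}
Let $\D=\mathcal P(\X)$, $\eps\le c$ and $\delta,\beta\le1/8$. Put
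\[
M_\eps=\eps^{-n}\ \text{ for the Gaussian MMD},\qquad M_\eps=\exp(c\,\eps^{-1+1/n})\ \text{ for }\W.
\]
There are a finitely supported $\PP$ and a normalized model with $p=1$, whose risk is affine in $\vartheta$, with the following property. Draw the bank datasets independently from $\PP$, and give each its exactly optimal adapter in $[-1,1]$. If
\[
2\le K\le c\,\frac{M_\eps+\log(1/\beta)}{\delta},
\]
then with probability greater than $\beta$ no decoder is $(\eps,\delta)$-optimal. Moreover, if $\D$ is replaced by the support of $\PP$, no bank with $2\le K<cM_\eps$ has the property in Theorem~\ref{t:main}(b).
\end{theorem}
\begin{proof}See Appendix~\ref{a:bank}.\end{proof}

In the Wasserstein example, the optimal adapter depends only on the mean of the first input coordinate. Even this statistic cannot be recovered from polynomially many Wasserstein distances to sampled tasks.

\begin{theorem}[Necessary Network Size]\label{t:size}
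Let $\D=\mathcal P(\X)$, $d\ge3$, $\eps\le c$ and $\eps^{-3}\le K\le e^{1/\eps}$. There is a finitely supported $\PP$ with the following property. For every score and every choice of $K$ bank datasets, there is a normalized problem on which each $(\eps,1/4)$-optimal ReLU MLP has size at least $K^{c/\eps^2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:size}.\end{proof}

Table~\ref{tab} summarizes the bounds for $\delta=\eps$, the normalization used in \cite{ask}.

\begin{table}[ht]
\centering\small
\caption{Worst-case resources for $(\eps,\eps)$-optimality. The last two rows use a random bank and $\beta=\eps$. The MMD network bound refers to the stated bank size, and its lower half needs $d\ge3$.}\label{tab}
\begin{tabular}{lccc}
\toprule
&Injectivity&Bank size&Network size\\
\midrule
\cite[Theorem 1]{ask}&assumed&no bound&no bound\\
Gaussian MMD&not needed&$\Theta(\eps^{-n-1})$&$\exp\Theta(\eps^{-2}\log(1/\eps))$\\
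Wasserstein&not needed&$\exp\Omega(\eps^{-1+1/n})$ to $\exp O(\eps^{-n})$&$\exp O(\eps^{-n})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Distance-based LoRA generation does not need the bank to identify each dataset. A sufficiently large sample of tasks always gives near-optimal mixtures. For the Gaussian MMD we determined the required number of tasks up to a constant factor and, when $d\ge3$, the logarithm of the required network size. For the Wasserstein distance, the number of tasks must be exponential in a power of $1/\eps$.

These are worst-case results, and we report no experiments. They assume exact distances. The Gaussian construction uses very large weights, so it is not a guarantee for noisy distances. The Kullback--Leibler and Jensen--Shannon divergences do not metrize weak convergence on $\mathcal P(\X)$ and are not covered. The correct power of $1/\eps$ in the Wasserstein exponent, between $1-1/n$ and $n$, remains open.

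\appendix
\section{Additional Background}\label{a:back}

We use the following standard facts. We write $x_+=\max\{x,0\}$, $\delta_z$ for a point mass, and $e_1,e_2,\dots$ for standard basis vectors.
\begin{itemize}
\item[(F1)] \emph{Jackson's theorem} \cite[Chapter 5]{timan}. A $\Lambda$-Lipschitz function on $\X$ is uniformly within $C\Lambda/q$ of a polynomial of degree at most $q$ in each variable.
\item[(F2)] \emph{Squaring} \cite[Proposition 2]{yar}. For $0<\zeta<1/2$, the function $x^2$ on $[0,2]$ is uniformly within $\zeta$ of a ReLU MLP with constant width and $O(\log(1/\zeta))$ layers. (One extra neuron per layer carries the running sum in Yarotsky's construction.)
\item[(F3)] \emph{Maurey's lemma} \cite{pisier}. A convex combination of Euclidean vectors of norm at most one is within $J^{-1/2}$ of an average of $J$ of them, with repetitions allowed.
\item[(F4)] \emph{Universal approximation} \cite{llps}. MLPs with a continuous non-polynomial activation approximate every continuous map uniformly on compact sets.
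\item[(F5)] \emph{VC dimension} \cite{gj}. The thresholded outputs of a fixed feedforward ReLU architecture with $W$ parameters have VC dimension $V=O(W^2)$. By Sauer's lemma, they produce at most $(N+1)^V$ patterns on $N$ inputs.
\item[(F6)] \emph{Codes.} By Hoeffding's inequality, at most $2^me^{-m/8}$ words of $\{0,1\}^m$ lie within Hamming distance $m/4$ of a given word. Greedy selection therefore gives at least $e^{m/8}$ words at mutual distance at least $m/4$.
\item[(F7)] \emph{Set packings.} For $1\le k\le Q$, a $Q$-element set has at least $(Q/(4k))^{k/2}$ subsets of size $k$ whose pairwise intersections are smaller than $k/2$. This also follows greedily, since a random $k$-set meets a given one in at least $k/2$ points with probability at most $2^k(k/Q)^{k/2}$.
\end{itemize}

\section{Proofs}\label{a:proofs}

In a normalized problem, $\Reg(\mu,\cdot)$ is $1$-Lipschitz and $|L(\mu,\vartheta)-L(\nu,\vartheta)|\le\W(\mu,\nu)$. Hence
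\begin{equation}\label{e:stab}
\Reg(\mu,\vartheta)\le2\W(\mu,\nu)+|\vartheta-\vartheta^\star(\nu)|\qquad(\vartheta\in\co).
\end{equation}
All our ReLU networks end with the following two layers.

\begin{lemma}[Selection]\label{l:select}
Let $(F_1,\dots,F_N):\R^K\to\R^N$ be an affine map or a ReLU MLP. Let $\vartheta_1,\dots,\vartheta_N\in\co$ and $\kappa,\eta>0$. By adding two hidden layers, with $N^2$ neurons in total, we obtain an MLP with the following property. With $\PP$-probability at least $1-\eta$, there is an index $j$ such that
\[
F_j(\al(\mu))\le\min_iF_i(\al(\mu))+\kappa\qquad\text{and}\qquad|\mathcal C(\mu)-\vartheta_j|\le\eps/8.
\]
\end{lemma}

\begin{proof}
Choose strictly positive weight vectors $w_j$ whose mixtures are within $\eps/8$ of $\vartheta_j$. Put $v_j=-\log w_j$ entrywise, so that $\softmin(v_j)=w_j$. For $b\in[0,\kappa]^N$ and $\Lambda=N^2/(\kappa\eta)$, define
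\[
\hat f(x)=\sum_{j=1}^N v_j\Big(1-\Lambda\sum_{i\ne j}\big(F_j(x)+b_j-F_i(x)-b_i\big)_+\Big)_+.
\]
Suppose that the numbers $F_i(x)+b_i$ are pairwise at least $1/\Lambda$ apart. Then $\hat f(x)=v_j$ for their minimizer $j$, which satisfies both inequalities. For fixed $x$ and uniformly random $b$, this separation fails with probability at most $\binom N2\cdot2/(\Lambda\kappa)\le\eta$. By Fubini's theorem, the $\PP$-measure of the failure set has mean at most $\eta$ over $b$. So some $b$ works.
\end{proof}

The size does not depend on $\eta$. Taking $\eta=\delta\beta/2$ and using Markov's inequality, a random $b$ has a failure set of measure at most $\delta/2$ with probability at least $1-\beta$.

Each ReLU construction below leaves a slack of $\eps/4$ in the regret. Since $\al(\D)$ is compact and $\softmin$ is Lipschitz, (F4) lets us change the activation while moving $\mathcal C$ uniformly by at most $\eps/4$. It therefore suffices to treat the ReLU.

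\subsection{Proof of Proposition~\ref{p:any}}\label{a:any}

For $t\ge0$ let
\[
\omega_t(\mu)=\max\{\W(\mu,\nu):\nu\in\D,\ |\al(\nu)-\al(\mu)|\le t\}.
\]
By compactness, each $\omega_t$ is upper semicontinuous, and $\omega_t\downarrow\omega$ pointwise as $t\downarrow0$. Fix $t>0$ such that $\omega_t\le\omega+\eps/4$ with probability at least $1-\delta/2$.

Choose $\nu_1,\dots,\nu_N\in\D$ such that the points $a_j=\al(\nu_j)$ form a $t/2$-net of $\al(\D)$. Apply Lemma~\ref{l:select} to the affine functions $F_j(x)=|x-a_j|^2-|x|^2$, with $\vartheta_j=\vartheta^\star(\nu_j)$, $\kappa=t^2/2$ and $\eta=\delta/2$. The selected index satisfies $|\al(\mu)-a_j|^2\le t^2/4+t^2/2$, so $\W(\mu,\nu_j)\le\omega_t(\mu)$. By \eqref{e:stab}, the regret is at most $2\omega(\mu)+5\eps/8$ with probability at least $1-\delta$.\qed

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

Call a list $(\nu_1,\dots,\nu_k)$ \emph{irredundant} if $\nu_i\notin G(\nu_1,\dots,\nu_{i-1})$ for every $i$. In both constructions, $G(S)$ grows when $S$ is extended, and the relation $\mu\in G(S)$ is jointly Borel.

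\paragraph{Step 1 - Short Lists Imply Coverage}
Suppose that every irredundant list has length at most $s$. Appending uncovered elements of $\D$ for as long as possible gives a list of at most $s$ datasets with $G(S)=\D$. This is the bank in (b).

For (a), let $S_k$ be the list after scanning $\mu_1,\dots,\mu_k$. Put $U_k=1-\PP(G(S_k))$, and let $X_k$ be the indicator that $\mu_k$ is appended. Then $U_k$ is non-increasing, $\sum_kX_k\le s$, and
\[
\mathbb E\big[e^{-X_k}\mid\mu_1,\dots,\mu_{k-1}\big]=1-(1-e^{-1})U_{k-1}\le e^{-U_{k-1}/2}.
\]
Thus $\mathbb E\exp\sum_{k\le K}(U_{k-1}/2-X_k)\le1$. If $U_K>\delta/2$, the exponent is at least $K\delta/4-s\ge\log(1/\beta)$. By Markov's inequality, $\PP(G(S_K))\ge1-\delta/2$ with probability at least $1-\beta$. This event does not depend on the model or the adapters.

It remains, in each case, to bound $s$ and to construct an MLP whose regret is at most $3\eps/4$ on $G(S)$, outside a set of measure at most $\delta/2$.

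\paragraph{Step 2 - The Nearest-Neighbour Approach}
An irredundant list has mutual distances greater than $t$, so its length is at most $\operatorname{Pack}(t)$. Apply Lemma~\ref{l:select} with $F_j$ the input coordinate $\rho(\mu,\nu_j)$, and with $\vartheta_j=\vartheta^\star(\nu_j)$, $\kappa=t$ and $\eta=\delta/2$. For covered $\mu$, the selected index has $\rho(\mu,\nu_j)\le2t$. By \eqref{e:stab}, the regret is at most $5\eps/8$.

To bound the packing number of $\W$, divide $\X$ into $q^n$ equal cubes and move all mass to their centres. This costs at most $\sqrt n/q$. Order the centres along a path with steps of length $1/q$, and round the cumulative masses down to multiples of $q^{-n}$. At most $q^{-n}$ mass crosses each edge, so this costs at most $1/q$. There are at most $\binom{2q^n-1}{q^n}\le4^{q^n}$ outcomes. If $(\sqrt n+1)/q\le t/2$, measures more than $t$ apart have different outcomes. For $t=\eps/8$ this proves (iii).

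\paragraph{Step 3 - List Length for Kernel Scores}
By (K2), every $\Psi(\mu)$ is within $\tau$ of $E$. Also $\|\Psi(\mu)\|\le2$. Suppose that $S$ is irredundant of length $3r+1$, and restrict $A_S$ to the span of $E$ and the $\psi_i$. We have $\psi_1=0$. By the identity $\det(A+\psi\otimes\psi)=(1+\langle\psi,A^{-1}\psi\rangle)\det A$, each later element multiplies the determinant by more than $1/\tau$. Hence
\[
\det(A_S/\tau^2)>\tau^{-3r}.
\]
Take an orthonormal basis whose first $r$ vectors span $E$. The first $r$ diagonal entries of $A_S/\tau^2$ sum to at most $r+12r/\tau^2$. The others have the form $1+x_j$, with $x_j\ge0$ and $\sum_jx_j\le3r$. Hadamard's inequality and the inequality of arithmetic and geometric means give
\[
\det(A_S/\tau^2)\le(1+12/\tau^2)^re^{3r}\le(13e^3/\tau^2)^r.
\]
So $1/\tau<13e^3<262$, which contradicts $\tau\le1/1024$. We may therefore take $s=3r$.

\paragraph{Step 4 - Predicting the Risk}
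Fix $\mu\in G(S)$ and $\vartheta\in\co$, and write $u=u_{h_\vartheta}$. By (K1),
\[
|L(\mu,\vartheta)-L(\nu_1,\vartheta)-\langle u,\Psi(\mu)\rangle|\le\eps/16.
\]
By polarization, the fraction in \eqref{e:Lhat} equals $\langle\psi_i,\Psi(\mu)\rangle$. Consequently,
\[
\hat L(\mu,\vartheta)-L(\nu_1,\vartheta)=\langle A_S^{-1}u,(A_S-\tau^2I)\Psi(\mu)\rangle
=\langle u,\Psi(\mu)\rangle-\tau^2\langle u,A_S^{-1}\Psi(\mu)\rangle.
\]
Since $A_S\succeq\tau^2I$ and $\mu$ is covered,
\[
\|A_S^{-1}\Psi(\mu)\|^2\le\tau^{-2}\langle\Psi(\mu),A_S^{-1}\Psi(\mu)\rangle\le\tau^{-3}.
\]
So $\tau^2|\langle u,A_S^{-1}\Psi(\mu)\rangle|\le R\sqrt\tau=\eps/32$. Thus $|\hat L(\mu,\vartheta)-L(\mu,\vartheta)|\le3\eps/32$.

\paragraph{Step 5 - Assembling the Network}
By (F3) with $J=\lceil16/\eps^2\rceil\le17/\eps^2$, the set $\co$ has an $\eps/4$-net $\vartheta_1,\dots,\vartheta_N$ with $N\le K^J$. The sum in \eqref{e:Lhat} has at most $3r$ coefficients, each of absolute value at most $2R/\tau^2$. Use (F2) to square the inputs $\rho(\mu,\nu_i)\in[0,2]$ to accuracy $\zeta=\eps\tau^2/(192rR)$. This takes $C\log(rR/\eps)$ layers of width $Cr$. One affine output map then gives functions $F_j$ with
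\[
|F_j(\al(\mu))-L(\mu,\vartheta_j)|\le3\eps/32+6rR\zeta/\tau^2=\eps/8\qquad(\mu\in G(S)).
\]
Apply Lemma~\ref{l:select} with $\kappa=\eps/8$ and $\eta=\delta/2$. The net, the two prediction errors, the offset $\kappa$ and the final rounding contribute a regret of at most
\[
\eps/4+2\cdot\eps/8+\eps/8+\eps/8=3\eps/4.
\]
The selection layers have $N^2\le K^{34/\eps^2}$ neurons. This proves (ii).

\paragraph{Step 6 - The Gaussian Kernel}
Expanding the exponential shows that we may use the features
\[
\varphi_\alpha(z)=e^{-|z|^2/2\sigma^2}\frac{z^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\{0,1,2,\dots\}^n,
\]
where $|\alpha|=\sum_i\alpha_i$. For an integer $q\ge2$, let $\Gamma_q=\{0,1/q,\dots,1\}^n$. We claim that every polynomial $P$ of degree at most $q$ in each variable satisfies
\begin{equation}\label{e:poly}
e^{-|z|^2/2\sigma^2}P(z)=\langle u,\varphi(z)\rangle\quad\text{for some $u$ with}\quad\|u\|\le q^{Cq}\max_{\Gamma_q}|P|.
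\end{equation}
Indeed, the absolute coefficients of each Lagrange polynomial $\prod_{i\ne j}(qx-i)/(j-i)$ sum to at most $(2q)^q$. By tensor-product interpolation, the absolute coefficients $|P_\alpha|$ sum to at most $(q+1)^n(2q)^{nq}\max_{\Gamma_q}|P|$. Take $u_\alpha=P_\alpha\sigma^{|\alpha|}\sqrt{\alpha!}$, and note that $\sigma^{|\alpha|}\sqrt{\alpha!}\le(q\max\{1,\sigma\})^{nq}$ whenever $P_\alpha\ne0$. This proves \eqref{e:poly}.

If $g$ is $1$-Lipschitz, then $(g(z)-g(0))e^{|z|^2/2\sigma^2}$ has supremum norm and Lipschitz constant at most $C$. By (F1) and \eqref{e:poly}, condition (K1) holds with $q=\lceil C/\eps\rceil$ and $R=q^{Cq}$. In particular, $\tau/2\ge q^{-C_1q}$ for a constant $C_1$.

Put $x=|z|^2/\sigma^2\le n/\sigma^2$. For integers $m\ge(en/\sigma^2)^2$,
\[
\sum_{|\alpha|\ge m}\varphi_\alpha(z)^2=e^{-x}\sum_{j\ge m}\frac{x^j}{j!}\le\frac{x^m}{m!}\le\Big(\frac{en}{\sigma^2m}\Big)^m\le m^{-m/2}.
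\]
Take $m=Bq$, where $B$ is a sufficiently large integer constant. Then $m^{-m/4}\le\tau/2$. So (K2) holds for the span of the coordinates with $|\alpha|<m$, which has dimension $r\le m^n\le C\eps^{-n}$. Since $\log(rR/\eps)\le C\eps^{-1}\log(1/\eps)$, part (i) follows from (ii).\qed

\subsection{Proof of Theorem~\ref{t:bank}}\label{a:bank}

An \emph{$(M,\gamma)$-twin family} consists of datasets $\mu_i^+,\mu_i^-$, for $1\le i\le M$, and a $1$-Lipschitz function $g:[0,1]\to[-1,1]$, such that:
\begin{itemize}
\item[(T1)] $\rho(\mu_i^+,\nu)=\rho(\mu_i^-,\nu)$ whenever $\nu\in\{\mu_j^+,\mu_j^-\}$ and $j\ne i$;
\item[(T2)] $\int g(z_1)\,d\mu_i^\pm(z)=\pm\gamma$ for every $i$.
\end{itemize}

\paragraph{Step 1 - Reduction to Twin Families}
Suppose that such a family exists with $M\ge2$ and $\gamma>\eps$. Extend $g$ to $\R$ by constants. Take $\theta_0=0$, $f_\vartheta(x)=(1-\vartheta g(x_1))e_1$ and $\ell(u,y)=|u_1|$. This model is normalized, and $L(\mu_i^\pm,\vartheta)=1\mp\gamma\vartheta$ on $[-1,1]$. The optimal adapter of $\mu_i^\pm$ is therefore $\pm1$.

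If the bank contains both signs, then $\co=[-1,1]$. The regrets of any $\vartheta$ at $\mu_i^+$ and $\mu_i^-$ then sum to $2\gamma>2\eps$. If moreover neither member of pair $i$ is in the bank, (T1) gives them the same alignment vector. Every decoder then has regret greater than $\eps$ on at least one of them.

Let $\PP$ choose a uniform sign and, independently, an index. Index $1$ has probability $1-4\delta$, and each other index has probability $4\delta/(M-1)$. Let $X$ count the bank draws whose index is not $1$. If $X<(M-1)/2$, the absent pairs have total mass greater than $2\delta$. If both signs also occur, no decoder is $(\eps,\delta)$-optimal. Both signs occur with probability at least $1/2$, independently of $X$. There are two cases.
\begin{itemize}
\item If $K\le(M-1)/(16\delta)$, then $\mathbb EX\le(M-1)/4$. By Markov's inequality, the bank fails with probability at least $1/4>\beta$.
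\item If $K\le\log(1/\beta)/(16\delta)$, then $X=0$ with probability $(1-4\delta)^K\ge e^{-8\delta K}\ge\sqrt\beta$. The bank fails with probability at least $\sqrt\beta/2>\beta$.
\end{itemize}
These cases cover all $2\le K\le(M+\log(1/\beta))/(48\delta)$.

Finally, any bank of $2\le K<M$ members of the family misses some pair. Give it adapters that include $+1$ and $-1$, and take the uniform task distribution on the missing pair. No decoder is then $(\eps,1/4)$-optimal, so the property in Theorem~\ref{t:main}(b) fails.

It remains to construct twin families with $\gamma>\eps$ and $M\ge cM_\eps$.

\paragraph{Step 2 - Twins for the Gaussian MMD}
We construct a regular simplex. Extend $\Phi$ linearly to signed measures, and write $\|\cdot\|_1$ for total variation. Let $q\ge2$ and $m=Bq$, where the integer constant $B\ge1/(2\sigma^2)$ is fixed below. Put
\[
\chi=2^{-m}\sum_{j=0}^m(-1)^j\binom mj\delta_{(j/m)e_1},\qquad g_0(x)=\frac{\cos(\pi mx)}{\pi m}.
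\]
Then $\chi$ has total mass zero, $\|\chi\|_1=1$, and $\int g_0(z_1)\,d\chi=1/(\pi m)$. The Fourier transform of $\chi$ at $\xi$ has modulus $|\sin(\xi_1/(2m))|^m$. The kernel is the characteristic function of $\xi\sim N(0,\sigma^{-2}I)$, so
\[
\|\Phi(\chi)\|^2=\mathbb E\sin^{2m}\Big(\frac{\xi_1}{2m}\Big)\le\frac{(2m-1)!!}{(2m\sigma)^{2m}}\le(2m\sigma^2)^{-m}\le q^{-Bq}.
\]

Let $v$ be a signed measure on $\Gamma_q$. Apply \eqref{e:poly} to the polynomial that interpolates $\operatorname{sign}(v(\{z\}))e^{|z|^2/2\sigma^2}$ on $\Gamma_q$, and integrate against $v$. This gives
\begin{equation}\label{e:tv}
\|v\|_1\le q^{Cq}\|\Phi(v)\|,
\end{equation}
with $C$ independent of $B$. Let $V$ be the space of those $v$ that have total mass zero and satisfy $\int g_0(z_1)\,dv=0$ and $\langle\Phi(v),\Phi(\chi)\rangle=0$. By \eqref{e:tv}, $\Phi$ induces an inner product on $V$. Also $\dim V\ge2M$ for $M=\lfloor((q+1)^n-3)/2\rfloor$.

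Let $b\in\{\pm1\}^{2M}$ have $M$ entries of each sign. The matrix $\|\Phi(\chi)\|^2(2MI-bb^\top)$ is positive semidefinite. It is therefore the Gram matrix of some $v_1,\dots,v_{2M}\in V$. By \eqref{e:tv}, if $B$ is a sufficiently large constant,
\[
\|v_i\|_1\le q^{Cq}\sqrt{2M}\,q^{-Bq/2}\le(q+1)^{-n}.
\]
Hence each of
\[
\tfrac12\big(|\chi|+b_i\chi\big)+\tfrac12\big(\operatorname{Unif}(\Gamma_q)+v_i\big),\qquad1\le i\le2M,
\]
is a probability measure. The vectors $\Phi(b_i\chi+v_i)$ have Gram matrix $2M\|\Phi(\chi)\|^2I$, so these measures are equidistant. Pairing the indices of opposite signs gives (T1). Their integrals of $g_0(z_1)$ equal a common constant plus $b_i/(2\pi m)$. Subtracting this constant from $g_0$ gives (T2) with $\gamma=1/(2\pi m)$ and $|g|\le2/(\pi m)\le1$. For $q=\lfloor1/(4\pi B\eps)\rfloor$ and small $\eps$, we obtain $\gamma\ge2\eps$ and $M\ge c\eps^{-n}$.

\paragraph{Step 3 - Exact Transport Costs in Disjoint Balls}
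We turn to $\W$. For a finitely supported signed measure $\nu$ of total mass zero, put $\|\nu\|_*=\sup_{\operatorname{Lip}(F)\le1}\int F\,d\nu$. Consider finitely many balls $B$ with disjoint interiors, centres $c_B$ and radii $r_B$. For each, take a sign $s_B$ and a finitely supported non-negative measure $\eta_B$ on $\partial B$ of mass $m_B$. Then
\begin{equation}\label{e:balls}
\Big\|\sum_Bs_B(\eta_B-m_B\delta_{c_B})\Big\|_*=\sum_Bm_Br_B.
\end{equation}
The triangle inequality gives ``$\le$''. For ``$\ge$'', use $F(z)=-\sum_Bs_B(r_B-|z-c_B|)_+$. This function is continuous, is $1$-Lipschitz on each ball, and vanishes outside their interiors. It is therefore $1$-Lipschitz along every segment. Its integral is the right side of \eqref{e:balls}.

We will join two tiny balls by many chains of tangent balls. When two datasets differ along a chain, mass can be passed along that chain at no extra cost. This hides a shift of the mean, up to a tiny error that we then cancel exactly.

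\paragraph{Step 4 - Chains of Tangent Balls}
Let $m$ be a large multiple of $4$ and put $k=m/4$. By (F6), there is a code $\mathcal Z\subseteq\{0,1\}^m$ with minimum distance at least $k$ and with $M$ words, where $e^{m/8}\le M\le2^m$.

By a volume estimate on the sphere, there are unit vectors $u_1,\dots,u_m\in\R^n$ with $u_i\cdot e_1\ge1/2$ and mutual angles at least $2\alpha$, where $\alpha=cm^{-1/(n-1)}\le1/2$. Put $\lambda=1+\alpha$. Let $J$ be the least integer for which $T=\lambda^J\ge m2^{4m}$. Then
\[
J\le Cm/\alpha\le Cm^{n/(n-1)}.
\]
For $1\le i\le m$ and $-J<j\le J$, consider the ball with diameter $[\lambda^{j-1}u_i,\lambda^ju_i]$. It lies in the shell $\lambda^{j-1}\le|z|\le\lambda^j$. It also lies in the cone about $u_i$ of half-angle $\arcsin(\alpha/(2+\alpha))<\alpha$. Since $\pi/3+1/2<\pi/2$, it lies in $\{z_1>0\}$. These balls and the two sets
\[
\{|z|\le1/T\},\qquad\{|z|\ge T\}\cup\{\infty\}
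\]
thus have disjoint interiors, and all are at distance at least $1/2$ from $-e_1$.

The M\"obius map $\iota(z)=(z+e_1)/|z+e_1|^2$ sends them to balls with disjoint interiors inside $\{|z|\le2\}$. Write $B_{ij}$ for the image of ball $(i,j)$, with centre $c_{ij}$ and radius $r_{ij}$. Evaluating $\iota$ on the first axis shows that the last two images have centres $a$ and $b$, respectively, and a common radius $r_0$, where
\[
a=\frac{T^2}{T^2-1}e_1,\qquad b=-\frac1{T^2-1}e_1,\qquad r_0=\frac T{T^2-1}\le\frac2T.
\]
Let $v_{ij}=\iota(\lambda^ju_i)$. Then $v_{i,j-1}$ and $v_{ij}$ lie on $\partial B_{ij}$, and $|v_{i,-J}-a|=|v_{iJ}-b|=r_0$. Define the chain measures
\[
\chi_i=\sum_{-J<j\le J}\big(\delta_{v_{i,j-1}}+\delta_{v_{ij}}-2\delta_{c_{ij}}\big).
\]
A direct calculation gives $\iota(z/|z|^2)=(z+|z|^2e_1)/|z+e_1|^2$, which is the reflection of $\iota(z)$ in the hyperplane $\{z_1=1/2\}$. This reflection therefore exchanges $B_{ij}$ with $B_{i,1-j}$, and $v_{ij}$ with $v_{i,-j}$. So it preserves $\chi_i$. Since $\chi_i$ has total mass zero, we obtain
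\begin{equation}\label{e:mean}
\int z_1\,d\chi_i=0.
\end{equation}

\paragraph{Step 5 - Twins for the Wasserstein Distance}
In this step $x,y,w$ denote words of $\mathcal Z$. Put $r_1=M^2kr_0$. Then $2M^2r_1\le m2^{4m}/T\le1$. So we can place $M^2$ further balls of radius $r_1$ in a row, with disjoint interiors and with diameters in the segment $[2e_1,3e_1]$. Index their centres as $o_{xy}$, for $x,y\in\mathcal Z$. All our balls now have disjoint interiors and lie in $[-3,3]^n$. The dipoles
\[
\pi_{xy}=M^{-2}(\delta_{o_{xy}+r_1e_2}-\delta_{o_{xy}})
\]
satisfy $\|\pi_{xy}\|_*=kr_0$ and $\int z_1\,d\pi_{xy}=0$. Define
\[
\nu_x^+=\sum_ix_i\chi_i+\frac k2(\delta_a-\delta_b)+\sum_w\pi_{xw},\qquad
\nu_x^-=\sum_ix_i\chi_i-\frac k2(\delta_a-\delta_b)+\sum_w\pi_{wx}.
\]
Thus $\nu_x^+$ uses a row of the array of dipoles, and $\nu_x^-$ uses a column.

Fix $x\ne y$, and put $H(x,y)=2\sum_{i,j}|x_i-y_i|r_{ij}$. Distinct rows are disjoint, and so are distinct columns. By \eqref{e:balls},
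\[
\|\nu_x^+-\nu_y^+\|_*=\|\nu_x^--\nu_y^-\|_*=H(x,y)+2Mkr_0.
\]
The difference $\nu_x^+-\nu_y^-$ contains the additional term $k(\delta_a-\delta_b)$. Choose $k$ indices $i$ with $x_i\ne y_i$, and for each of them write one copy of $\delta_a-\delta_b$ as
\[
(\delta_a-\delta_{v_{i,-J}})+\sum_{-J<j\le J}(\delta_{v_{i,j-1}}-\delta_{v_{ij}})+(\delta_{v_{iJ}}-\delta_b).
\]
For a chosen $i$, the terms associated with $B_{ij}$ add up to
\[
(x_i-y_i)(\delta_{v_{i,j-1}}+\delta_{v_{ij}}-2\delta_{c_{ij}})+\delta_{v_{i,j-1}}-\delta_{v_{ij}}
=\begin{cases}2(\delta_{v_{i,j-1}}-\delta_{c_{ij}}),&x_i-y_i=1,\\-2(\delta_{v_{ij}}-\delta_{c_{ij}}),&x_i-y_i=-1.\end{cases}
\]
Their cost in \eqref{e:balls} is still $2r_{ij}$. Each of the two end balls costs $kr_0$. Row $x$ and column $y$ share exactly the dipole $\pi_{xy}$, which cancels. Therefore
\[
\|\nu_x^+-\nu_y^-\|_*=H(x,y)+2kr_0+(2M-2)kr_0=H(x,y)+2Mkr_0.
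\]
As $H$ is symmetric, all four distances between pair $x$ and pair $y$ are equal.

To obtain probability measures, put
\[
\bar\nu=2\sum_{i,j}\delta_{c_{ij}}+\frac k2(\delta_a+\delta_b)+M^{-2}\sum_{x,y}\delta_{o_{xy}}.
\]
Its mass is $Z=4Jm+k+1\le6Jm$, and each $(\bar\nu+\nu_x^\pm)/Z$ is a probability measure. Let $\mu_x^\pm$ be its image under $z\mapsto(z+(3,\dots,3))/6$, which maps $[-3,3]^n$ onto $\X$. All distances are divided by $6Z$, so (T1) holds.

By \eqref{e:mean}, the mean of $z_1$ under $\mu_x^\pm$ is $\bar z\pm\gamma$, where $\bar z\in[0,1]$ does not depend on $x$ and
\[
\gamma=\frac{k|a-b|}{12Z}\ge\frac1{288J}\ge cm^{-n/(n-1)}.
\]
So (T2) holds with $g(z_1)=z_1-\bar z$. For small $\eps$ we can choose $m\ge c\eps^{-1+1/n}$ with $\gamma>\eps$. Since $M\ge e^{m/8}$, the proof is complete.\qed

\subsection{Proof of Theorem~\ref{t:size}}\label{a:size}

\paragraph{Step 1 - Many Tasks and Many Mixtures}
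Put $a=4\eps$. Embed the grid $(a\mathbb Z)^3\cap[0,1]^3$ in the first three input coordinates, setting all other coordinates to zero. It has $Q\ge a^{-3}$ points. By (F7) with $k=\lfloor Q/8\rfloor$, it has at least $2^{k/2}\ge e^{c/\eps^3}\ge K^{c/\eps^2}$ subsets $T_j$ of size $k$ with pairwise intersections smaller than $k/2$. Let $\nu_j$ be uniform on $T_j$, and put $g_j(x)=(a-\operatorname{dist}(x,T_j))_+$. Then $0\le g_j\le a$ and
\[
\int g_j\,d\nu_j=a,\qquad\int g_i\,d\nu_j\le a/2\quad(i\ne j).
\]

Take $p=K$, and let the adapters be the standard basis vectors. Put $l=\lfloor1/(16a^2)\rfloor$. Since $K\ge\eps^{-3}$, we have $(K-2)/(4l)\ge K^{1/3}$. By (F7), there are at least $K^{l/6}$ subsets $I_j\subseteq\{3,\dots,K\}$ of size $l$ with pairwise intersections smaller than $l/2$. Keep $N\ge K^{c/\eps^2}$ members of each family, and let $\PP$ be uniform on $\nu_1,\dots,\nu_N$.

For $b\in\{1,2\}^N$, define
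\[
w_j^b=\frac12e_{b_j}+\frac1{2l}\sum_{i\in I_j}e_i\in\co.
\]
For $i\ne j$ we have $|w_i^b-w_j^b|\ge1/(2\sqrt l)\ge2a$.

\paragraph{Step 2 - Encoding Labels in the Model}
Set
\[
h^b_\vartheta(x,y)=1-\max_j\big(1-|\vartheta-w_j^b|/a\big)_+\,g_j(x).
\]
This function is positive, does not depend on $y$, and is $1$-Lipschitz in $x$ and in $\vartheta$. It is realized by $\theta_0=0$, $f_\vartheta=h_\vartheta^be_1$ and $\ell(u,y)=|u_1|$. So it defines a normalized problem.

For each $\vartheta$, at most one of the factors $(1-|\vartheta-w_j^b|/a)_+$ is non-zero. Hence $L(\nu_j,w_j^b)=1-a$, whereas $L(\nu_j,\vartheta)\ge1-a/2$ if $|\vartheta-w_j^b|\ge a$. Since $a/2>\eps$, a regret of at most $\eps$ at $\nu_j$ forces $|\mathcal C(\nu_j)-w_j^b|<a$. For $a<1/4$, coordinate $b_j$ is then the larger of the first two coordinates of $\mathcal C(\nu_j)$. By \eqref{e:pipe}, in that case $(\hat f_1-\hat f_2)(\al(\nu_j))>0$ if and only if $b_j=2$.

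\paragraph{Step 3 - Counting Sign Patterns}
Suppose that every $b$ admits an $(\eps,1/4)$-optimal ReLU MLP of size at most $U$. All the functions $\hat f_1-\hat f_2$ belong to a single architecture, in which each of $U$ neurons and the output read all inputs and all earlier neurons. It has at most $(U+K+1)^2$ parameters. By (F5), it produces at most $(N+1)^{C(U+K)^4}$ sign patterns on the inputs $\al(\nu_j)$, and these inputs do not depend on $b$.

By Step 2, each $b$ agrees with one of these patterns in at least $3N/4$ places. By (F6), one pattern serves at most $2^Ne^{-N/8}$ vectors $b$. Therefore
\[
C(U+K)^4\log(N+1)\ge N/8.
\]
Since $N\ge K^{c/\eps^2}$, for small $\eps$ this gives $U\ge K^{c/\eps^2}$ with a smaller constant $c$. Thus some $b$ admits no $(\eps,1/4)$-optimal ReLU MLP below this size.\qed

\end{document}
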